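\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title{On the set where the resolvent of the sum of two maximal monotone operators exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which sets can be the domain of the resolvent of the sum of two maximal monotone operators. A subset of a real Hilbert space has the form $\ran(I+A+B)$ if and only if it is an $F_\sigma$ set for some continuous seminorm that is not equivalent to the norm, and $A$ and $B$ can always be taken to be subdifferentials. Thus, in infinite dimension, the resolvent can fail to exist at a single point, or exactly on the closed unit ball, but never exactly on the open unit ball. In dimension at least two, the operators can be chosen so that the accelerated splitting method of Matsushita, which has rate $O(1/k)$ on the given set, misses a prescribed rate, however slow, at every point outside it. We also characterize the operators on a finite-dimensional space that are sums of two maximal monotone operators.
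\end{abstract}

\section{Introduction}

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space $H\neq\{0\}$. We study the points $z\in H$ for which the problem
\begin{equation}\label{Sum}
\mbox{find}~u\in H~\mbox{such that}~z\in(I+A+B)(u)
\end{equation}
can be solved. There is at most one solution, written $J_{A+B}(z)$, and the points in question form the set
\[
E(A,B):=\ran(I+A+B).
\]
The condition $z\in E(A,B)$ is the hypothesis under which the splitting methods of \cite{Combettes,AC,DP,ACT} are shown to solve (\ref{Sum}). Under the same hypothesis, Matsushita \cite[Theorem 4.1]{M} applied an acceleration of Davis and Yin \cite{DY} and obtained the rate $O(1/k)$ for the distance to $J_{A+B}(z)$. He also showed that $z\in E(A,B)$ exactly when a certain nonexpansive mapping, depending on $z$, has a bounded orbit \cite[Corollary 3.1]{M}. Since these statements concern one point $z$ at a time, it is natural to ask how the good and the bad points can be arranged. For instance, can (\ref{Sum}) be solvable for every $z$ but one?

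The known results on $E(A,B)$ are mainly of two kinds. Qualification conditions guarantee that $E(A,B)=H$ \cite{R,BC}, and there are tests for an individual point \cite{BCP,BG,M}. For subdifferentials, $E(\partial f,\partial g)$ is the domain of the $f$-proximal operator of Adly, Bourdin and Caubet, who showed that it is $H$ exactly when the subdifferential sum rule holds and gave an example in which it is empty \cite[Proposition 2.5 and Example 2.7]{ABC}. For linear operators it can be $\{0\}$, by von Neumann's theorem on self-adjoint operators whose domains intersect trivially (see \cite{FW}). The closest constructions we know are those of Moffat, Moursi and Wang \cite{MMW}, who realized certain nearly convex sets as domains of subdifferentials in finite dimension. To our knowledge, the question of which sets occur as $E(A,B)$ has not been considered.

Our results are as follows. Firstly, we answer this question in every Hilbert space (Theorem \ref{Main1}): the sets $E(A,B)$ are exactly the sets that are $F_\sigma$ with respect to some continuous seminorm not equivalent to the norm. Every such set is obtained with two subdifferentials. In finite dimension these sets are the $F_\sigma$ cylinders, so the resolvent fails to exist along a whole line as soon as it fails at one point. In infinite dimension it can fail at just one point, but not every $F_\sigma$ set occurs.

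Secondly, we show that the hypothesis of the rate estimate in \cite{M} is sharp point by point (Theorem \ref{Main2}). Given any of these sets $E$ and any null sequence $\{\varepsilon_k\}$, there is one pair of convex functions for which the error of the method is $O(1/k)$ at every $z\in E$ and is not $O(\varepsilon_k)$ at any $z\notin E$. This holds in every dimension greater than one.

Finally, in finite dimension we describe the operators $A+B$ themselves by three intrinsic conditions (Theorem \ref{Main3}). It follows that any finite sum of maximal monotone operators is a sum of two.

Section 2 collects the notation and the results we quote. Section 3 characterizes $E(A,B)$, and section 4 treats the splitting method. Section 5 contains examples and the description of sums, and section 6 mentions two remaining questions.

\section{Basic definitions and preliminaries}

We follow \cite{BC} for monotone operators and convex analysis. The graph of $A$ is $G(A)$, and $\Gamma_0(H)$ is the class of proper, lower semicontinuous convex functions on $H$. The indicator function, normal cone and metric projection of a closed convex set $C$ are $i_C$, $N_C$ and $P_C$. We put $t_+=\max\{t,0\}$.

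We use the following standard facts. A monotone operator $A$ has a maximal monotone extension, and it is maximal if and only if $\ran(I+A)=H$. The resolvents of maximal monotone operators are exactly the firmly nonexpansive mappings from $H$ to $H$. A maximal monotone graph is sequentially closed in the strong--weak topology. We also need two classical theorems.

\begin{theorem}[Brezis, Crandall and Pazy \cite{BCP}; see {\cite[Theorem 2.4]{B}}]\label{BCP}
Let $A$ and $B$ be maximal monotone and let $z\in H$. For each $\lambda>0$ there is a unique pair $(x_\lambda,a_\lambda)$ with
\[
a_\lambda\in A(x_\lambda-\lambda a_\lambda),\qquad z-x_\lambda-a_\lambda\in B(x_\lambda).
\]
Moreover, $z\in E(A,B)$ if and only if $a_\lambda$ stays bounded as $\lambda\downarrow0$.
\end{theorem}

\begin{theorem}[Lasry and Lions \cite{LL}]\label{LL}
Every bounded, uniformly continuous real function on a Hilbert space is a uniform limit of bounded Lipschitz $C^1$ functions with Lipschitz gradients.
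\end{theorem}

A continuous seminorm $p$ on $H$ is called {\it strictly weaker} if it is not equivalent to the norm, that is, if $\inf_{\|w\|=1}p(w)=0$. A set is {\it $p$-$F_\sigma$} if it is a countable union of sets that are closed in the topology of $p$. Without a prefix, $F_\sigma$ refers to the norm topology.

Suppose that $p$ is a continuous norm. Since $p$ is weakly lower semicontinuous,
\begin{equation}\label{weak}
\sup_i\|w_i\|<\infty~\mbox{and}~p(w_i-w)\to0\quad\Longrightarrow\quad w_i\rightharpoonup w.
\end{equation}

Let $e_0,e_1,e_2,\dots$ be an orthonormal sequence, and let $P$ be the orthogonal projection onto $\{e_1,e_2,\dots\}^\perp$, so that $Pe_0=e_0$. We call
\begin{equation}\label{diag}
|w|:=\|Pw\|+\sum_{j\ge1}4^{-j}|\pair{w}{e_j}|
\end{equation}
a {\it diagonal norm}. It is strictly weaker. A bounded sequence $\{w_i\}$ satisfies $|w_i-w|\to0$ if and only if $w_i\rightharpoonup w$ and $Pw_i\to Pw$.

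\begin{proposition}\label{Diag}
Let $p_1,p_2,\dots$ be continuous seminorms. Suppose that there are unit vectors $u_i\rightharpoonup0$ with $\lim_ip_n(u_i)=0$ for every $n$. Then there are a diagonal norm and constants $C_n$ such that $p_n\le C_n|\cdot|$ for every $n$.
\end{proposition}
\begin{proof}
Put $e_0=u_1$, and suppose that $e_0,\dots,e_{j-1}$ have been chosen. Let $v_i$ be the component of $u_i$ orthogonal to these vectors. Then $\|v_i-u_i\|\to0$. So, for a large $i$, the vector $e_j:=v_i/\|v_i\|$ satisfies $p_n(e_j)\le4^{-j}$ for all $n\le j$. The assertion now follows from
$p_n(w)\le p_n(Pw)+\sum_{j\ge1}|\pair{w}{e_j}|\,p_n(e_j)$.
\end{proof}

We say that a set $E\subset H$ is
\begin{itemize}
\item of {\it type} (a) if $E=F+\R e$ for a unit vector $e$ and an $F_\sigma$ set $F\subset e^\perp$;
\item of {\it type} (b) if $E$ is $|\cdot|$-$F_\sigma$ for some diagonal norm.
\end{itemize}
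The sets $\emptyset$ and $H$ are of type (a). Type (b) occurs only in infinite dimension.

\section{The structure of $E(A,B)$}

\subsection{A necessary condition}

\begin{proposition}\label{Nec}
Let $A$ and $B$ be maximal monotone with $\emptyset\neq E(A,B)\neq H$. Then $E(A,B)$ is an $F_\sigma$ set, and at least one of the following holds:
\begin{itemize}
\item[{\rm (i)}] there is a unit vector $e$ with $(A+B)(x)+\R e=(A+B)(x)$ for all $x\in H$;
\item[{\rm (ii)}] $E(A,B)$ is of type {\rm (b)}.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Gamma_n$ be the set of triples $(x,a,b)$ with $a\in A(x)$, $b\in B(x)$ and $\|x\|,\|a\|,\|b\|\le n$. Put $E_n=\{x+a+b:(x,a,b)\in\Gamma_n\}$, so that $E(A,B)=\bigcup_nE_n$. Define continuous seminorms by
\[
p_n(w)=\sup\{\pair{x-x'}{w}:(x,a,b),(x',a',b')\in\Gamma_n\},
\]
with $p_n=0$ if $\Gamma_n$ is empty.

We claim that $E_n$ is $p$-closed whenever $p$ is a continuous norm with $p_n\le C_np$. Let $(x_i,a_i,b_i)\in\Gamma_n$ and $z_i=x_i+a_i+b_i$, and suppose that $p(z_i-z)\to0$. By monotonicity,
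\[
\|x_i-x_l\|^2\le\pair{x_i-x_l}{z_i-z_l}\le C_np(z_i-z_l),
\]
so $\{x_i\}$ converges strongly to some $x$. Along a subsequence, $a_i\rightharpoonup a$ and $b_i\rightharpoonup b$. Then $(x,a,b)\in\Gamma_n$, and $z=x+a+b$ by (\ref{weak}). This proves the claim. Taking $p=\|\cdot\|$, we see that $E(A,B)$ is $F_\sigma$.

Now fix $z\notin E(A,B)$ and take $x_\lambda,a_\lambda$ from Theorem \ref{BCP}. For $(x,a)\in G(A)$ and $(x',b)\in G(B)$ we have
\[
\pair{a_\lambda-a}{x_\lambda-\lambda a_\lambda-x}+\pair{z-x_\lambda-a_\lambda-b}{x_\lambda-x'}\ge0.
\]
Rearranging, and using $\pair{v}{w}\le\frac14\|v+w\|^2$ twice, we obtain
\begin{align}
\pair{a_\lambda}{x-x'}
&\le\pair{a}{x-x'}+\lambda\pair{a-a_\lambda}{a_\lambda}+\pair{z-a-b-x_\lambda}{x_\lambda-x'}\notag\\
&\le\pair{a}{x-x'}+\tfrac{\lambda}{4}\|a\|^2+\tfrac14\|z-a-b-x'\|^2.\label{sep}
\end{align}
Choose $\lambda_i\downarrow0$ such that $\|a_{\lambda_i}\|\to\infty$ and $u_i:=a_{\lambda_i}/\|a_{\lambda_i}\|$ has a weak limit $u$. By (\ref{sep}), $\lim_ip_n(u_i)=0$ for every $n$, and
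\begin{equation}\label{sep2}
\pair{u}{x-x'}\le0\qquad(x\in\dom A,~x'\in\dom B).
\end{equation}
If $u=0$, then Proposition \ref{Diag} and the claim give (ii). Suppose that $u\neq0$. Let $a\in A(y)$, $b\in B(y)$ and $t\ge0$. By (\ref{sep2}), $(y,a+tu)$ is monotonically related to $G(A)$, and $(y,b-tu)$ is monotonically related to $G(B)$. By maximality these pairs belong to the respective graphs. Hence (i) holds with $e=u/\|u\|$.
\end{proof}

\subsection{Construction of the operators}

The first step is to encode an $F_\sigma$ set in a sequence of smooth functions whose bounds do not depend on the set.

\begin{proposition}\label{Bump}
Let $F$ be an $F_\sigma$ subset of a Hilbert space $H_0$ and let $e_0\in H_0$. There are $C^1$ functions $\psi_j\colon H_0\to[0,1]$, $j\ge1$, such that $\psi_j$ and $\nabla\psi_j$ are $j$-Lipschitz and the following hold:
\begin{itemize}
\item[{\rm (i)}] if $s\in F$, then $\psi_j(s)=0$ for all large $j$;
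\item[{\rm (ii)}] if $s\notin F$, then there is $c_0>0$ such that $\psi_j(s)\ge1/2$ and $\nabla\psi_j(s)=c_0e_0$ for infinitely many $j$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $F$ as the union of an increasing sequence of closed sets $F_n$. Let $d_n(s)$ be the minimum of $1$ and the distance from $s$ to $F_n$, with $d_n=1$ if $F_n$ is empty. For $n,m\ge1$ there is a Lipschitz $C^1$ function $\chi_{n,m}\colon H_0\to[0,1]$ with Lipschitz gradient such that
\[
\chi_{n,m}=1~\mbox{on}~\{2^{-m}\le d_n\le2^{1-m}\},\qquad
\chi_{n,m}=0~\mbox{off}~\{2^{-m-1}<d_n<2^{2-m}\}.
\]
Indeed, a piecewise linear function of $d_n$ takes these values. Approximate it within $1/4$ by Theorem \ref{LL}, and compose with a smooth function from $\R$ to $[0,1]$ that is $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$.

If $s\in F$, then $d_n(s)=0$ for large $n$, and for each other $n$ at most three values $\chi_{n,m}(s)$ are nonzero. If $s\notin F$, then for every $n$ there is $m$ with $\chi_{n,m}(s)=1$. In this case $s$ is a maximum point, so $\nabla\chi_{n,m}(s)=0$.

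Put $\omega(t)=(3+\tanh t)/4$. List the functions $\chi_{n,m}(s)\,\omega(\pair{s}{e_0})$ in a sequence, inserting enough zero functions that the term in position $j$ and its gradient are $j$-Lipschitz. Then (i) holds, and (ii) holds with $c_0=\omega'(\pair{s}{e_0})$.
\end{proof}

From now on $\delta_j:=4^{-j^2-1}$, so that
\begin{equation}\label{delta}
\sum_{j\ge1}3j^2\delta_j<\frac12,\qquad\sum_{i>j}i\delta_i=o(\delta_j)\quad(j\to\infty).
\end{equation}
In this section $\{\kappa_j\}$ is any sequence with $\delta_j\kappa_j\ge1$. It will be specified in section 4.

Our functions have the form
\begin{equation}\label{form}
\varphi(x)=\tfrac12\|x\|^2+i_C(x)+\sum_{j\ge1}\delta_jh_j(x),
\end{equation}
where $C$ is a closed convex set containing $0$ and $\varphi=\infty$ outside $C$. Here each $h_j$ is a $C^1$ function with $h_j(0)=0$, and on $C$ we have $h_j\ge-1$ and $h_j+3j^2\|\cdot\|^2$ is convex. By (\ref{delta}), such a function belongs to $\Gamma_0(H)$ and satisfies
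\begin{equation}\label{coer}
\varphi(0)=0,\qquad\varphi(x)\ge\tfrac12\|x\|^2-1.
\end{equation}
Summing the inequalities $h_j(y)\ge h_j(x)+\pair{\nabla h_j(x)}{y-x}-3j^2\|y-x\|^2$ for $x,y\in C$ shows that
\begin{equation}\label{subg}
x+\sum_j\delta_j\nabla h_j(x)\in\partial\varphi(x)\quad\mbox{if $x\in\dom\varphi$ and this series converges.}
\end{equation}

Suppose first that $E=F+\R e$ is of type (a). Put $H_0=e^\perp$, and let $e_0$ be a unit vector of $H_0$ (or $e_0=0$ if $\dim H=1$). Take $\psi_j$ from Proposition \ref{Bump} for the set $\frac13F$. Writing $x=s+te$ with $s\in H_0$, define
\begin{equation}\label{fa}
\begin{aligned}
f(x)&=\tfrac12\|x\|^2+\sum_j\delta_j\big[(\psi_j(s)-\kappa_jt)_+^2-\psi_j(s)^2\big]\quad(t\ge0),\\
f(x)&=\infty\quad(t<0),\qquad\qquad g(x)=\tfrac12\|x\|^2+i_{H_0}(x).
\end{aligned}
\end{equation}

\begin{proposition}\label{TypeA}
The functions {\rm (\ref{fa})} have the form {\rm (\ref{form})}, $\prox_{f+g}=\frac13P_{H_0}$, and $E(\partial f,\partial g)=E$. Every $a\in\partial f(s+te)$ satisfies
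\begin{align}
&P_{H_0}a=s-2\sum_j\delta_j\min\{\psi_j(s),\kappa_jt\}\nabla\psi_j(s),\label{a1}\\
&2\sum_j\delta_j\kappa_j(\psi_j(s)-\kappa_jt)_+\le t-\pair{a}{e}.\label{a2}
\end{align}
\end{proposition}
\begin{proof}
Let $h_j$ be the bracket in (\ref{fa}). For $t\ge0$ it lies in $[-1,0]$, and
\[
(\psi_j(s)-\kappa_jt)_+^2=\max_{0\le\alpha\le1}\{2\alpha(\psi_j(s)-\kappa_jt)-\alpha^2\}.
\]
Each function under the maximum becomes convex when $j\|s\|^2$ is added. The gradient of $\psi_j^2$ is $4j^2$-Lipschitz, so $2j^2\|s\|^2-\psi_j^2$ is convex. Thus $f$ has the form (\ref{form}), and so does $g$, with $h_j=0$. The formula for $\prox_{f+g}$ follows from $f+g=\|\cdot\|^2+i_{H_0}$.

The series may be differentiated term by term with respect to $s$, because $\sum_jj\delta_j<\infty$. This gives (\ref{a1}). Each $h_j$ is convex and nonincreasing in $t$. By monotone convergence, the right derivative of $f$ with respect to $t$ is
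\[
t-2\sum_j\delta_j\kappa_j(\psi_j(s)-\kappa_jt)_+\in[-\infty,\infty).
\]
It is at least $\pair{a}{e}$, which gives (\ref{a2}).

We have $\dom\partial g=H_0$ and $\partial g(s)=s+\R e$. If $s\notin\frac13F$, then the series in (\ref{a2}) diverges for $t=0$, so $\partial f(s)=\emptyset$. If $s\in\frac13F$, then $\nabla h_j(s)=-2\kappa_j\psi_j(s)e$ vanishes for large $j$, so $\partial f(s)\neq\emptyset$ by (\ref{subg}). In this case (\ref{a1}) gives $(I+\partial f+\partial g)(s)=3s+\R e$. Hence $E(\partial f,\partial g)=F+\R e$.
\end{proof}

Suppose next that $E$ is of type (b), for the diagonal norm (\ref{diag}). Define a bounded injective linear operator by
\[
Lw=\frac13Pw+\sum_{j\ge1}\frac{\pair{w}{e_j}}{3+4\delta_j\kappa_j^2}\,e_j.
\]
The set $L(E)$ is $F_\sigma$. To see this, let $D$ be the intersection of a $|\cdot|$-closed set with a closed ball, and suppose that $w_i\in D$ and $Lw_i\to x$. Along a subsequence $w_i\rightharpoonup w$. Then $Lw=x$ and $Pw_i=3PLw_i\to Pw$. Hence $|w_i-w|\to0$ and $w\in D$. So $L(D)$ is closed, and $E$ is a countable union of such sets $D$.

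Take $\psi_j\colon H\to[0,1]$ from Proposition \ref{Bump} for the set $L(E)$ and the vector $e_0$. With $\tau_j(x):=\kappa_j\pair{x}{e_j}$, define
\begin{equation}\label{fb}
f_\pm(x)=\tfrac12\|x\|^2+\sum_{j\ge1}\delta_j\big[\tau_j(x)^2\pm\psi_j(x)\sin\tau_j(x)\big],\qquad f=f_-,\quad g=f_+.
\end{equation}
We also put $\alpha_j^\pm(x):=\delta_j\kappa_j\big(2\tau_j(x)\pm\psi_j(x)\cos\tau_j(x)\big)$.

\begin{proposition}\label{TypeB}
The functions {\rm (\ref{fb})} have the form {\rm (\ref{form})}, $\prox_{f+g}=L$, and $E(\partial f,\partial g)=E$. The set $\partial f_\pm(x)$ is nonempty if and only if $\{\alpha_j^\pm(x)\}\in\ell^2$, and then its only element is
\begin{equation}\label{b1}
x\pm\sum_j\delta_j\sin\tau_j(x)\nabla\psi_j(x)+\sum_j\alpha_j^\pm(x)e_j.
\end{equation}
\end{proposition}
\begin{proof}
Along a line with direction $w$, the function $\psi_j\sin\tau_j$ has a Lipschitz derivative. Its second derivative is bounded almost everywhere, in absolute value, by
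\[
j\|w\|^2+2j\|w\||\tau_j(w)|+\tau_j(w)^2\le2j^2\|w\|^2+2\tau_j(w)^2.
\]
So the bracket in (\ref{fb}) becomes convex when $j^2\|x\|^2$ is added, and $f_\pm$ has the form (\ref{form}) with $C=H$. Since $f+g=\|\cdot\|^2+2\sum_j\delta_j\tau_j^2$, we get $\prox_{f+g}=L$.

If $\{\alpha_j^\pm(x)\}\in\ell^2$, then $\{\tau_j(x)\}$ is bounded and $f_\pm(x)<\infty$. So (\ref{b1}) is a subgradient by (\ref{subg}). Conversely, let $a\in\partial f_\pm(x)$, and let $w$ be orthogonal to all but finitely many $e_j$. The series (\ref{fb}) may be differentiated term by term in the direction $w$, because all but finitely many $\tau_j$ are constant in that direction. Hence
\[
\Big\langle a-x\mp\sum_j\delta_j\sin\tau_j(x)\nabla\psi_j(x),\,w\Big\rangle=\sum_j\alpha_j^\pm(x)\pair{e_j}{w}.
\]
Taking $w=e_j$ shows that $\{\alpha_j^\pm(x)\}\in\ell^2$. As the admissible $w$ are dense, $a$ equals (\ref{b1}).

It follows that $x\in\dom\partial f\cap\dom\partial g$ if and only if
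\[
\{\delta_j\kappa_j\tau_j(x)\}\in\ell^2\quad\mbox{and}\quad\{\delta_j\kappa_j\psi_j(x)\cos\tau_j(x)\}\in\ell^2.
\]
The first condition says that $x\in\ran L$, and it implies $\tau_j(x)\to0$. Given the first condition, Proposition \ref{Bump} shows that the second holds exactly when $x\in L(E)$. So the common domain is $L(E)$. On this set (\ref{b1}) gives $(I+\partial f+\partial g)(x)=\{L^{-1}x\}$, and therefore $E(\partial f,\partial g)=E$.
\end{proof}

\subsection{The characterization}

\begin{theorem}\label{Main1}
Let $H\neq\{0\}$ be a real Hilbert space and let $E\subset H$. The following are equivalent:
\begin{itemize}
\item[{\rm (i)}] $E=\ran(I+A+B)$ for some maximal monotone operators $A$ and $B$;
\item[{\rm (ii)}] $E=\ran(I+\partial f+\partial g)$ for some $f,g\in\Gamma_0(H)$ with $\dom f\cap\dom g\neq\emptyset$;
\item[{\rm (iii)}] $E$ is $p$-$F_\sigma$ for some continuous seminorm $p$ that is not equivalent to the norm;
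\item[{\rm (iv)}] $E$ is of type {\rm (a)} or of type {\rm (b)}.
\end{itemize}
\end{theorem}
\begin{proof}
Subdifferentials are maximal monotone, so (ii) implies (i). Proposition \ref{Nec} shows that (i) implies (iv), since its first alternative gives $E=(E\cap e^\perp)+\R e$. Propositions \ref{TypeA} and \ref{TypeB} show that (iv) implies (ii).

A set of type (a) satisfies (iii) with $p(w)=\|P_{e^\perp}w\|$, and a set of type (b) satisfies (iii) by definition. Conversely, assume (iii). If $p(e)=0$ for a unit vector $e$, then every $p$-closed set is closed and is invariant under translation by $\R e$. So $E$ is of type (a). Otherwise $p$ is a norm. Take unit vectors $u_i$ with $p(u_i)\to0$. They converge weakly to $0$ by (\ref{weak}), so Proposition \ref{Diag} gives a diagonal norm with $p\le C|\cdot|$. Every $p$-closed set is then $|\cdot|$-closed, and $E$ is of type (b).
\end{proof}

\begin{remark}
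Combined with \cite[Corollary 3.1]{M}, Theorem \ref{Main1} lists all possible sets of points $z$ at which the nonexpansive mapping of that corollary has bounded orbits. It also lists all possible domains of the $f$-proximal operators of \cite{ABC}. The function $f$ in {\rm (\ref{fa})} has prescribed points of subdifferentiability on the boundary of its domain, and in this respect it is related to the examples of \cite[Section 7]{MMW}.
\end{remark}

\section{Convergence analysis}

\subsection{The accelerated splitting method}

The method of \cite{M} has parameters $\beta\in(0,1)$ and $r_0\in(0,2(1-\beta)/\beta)$, a starting point $z_0$, and step sizes $r_{k+1}=r_k/\sqrt{1+2r_k(1-\beta)/\beta}$. It applies \cite[Algorithm 3]{DY} to the operator
\[
x\mapsto2(1-\beta)A(x/\beta+z)+\tfrac{1-\beta}{\beta}\,x
\]
and to the corresponding operator for $B$, and it produces sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ \cite[Subsection 4.1]{M}. We use the variables
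\[
X_k=\frac{x_k}{\beta}+z,\quad Z_k=\frac{z_k}{\beta}+z,\quad Y_k=\frac{y_k}{2(1-\beta)},\quad\gamma_k=\frac{2(1-\beta)}{\beta}r_k.
\]
For $k\ge1$ the method then reads
\begin{equation}\label{Alg}
\left\{
\begin{array}{ll}
Z_k+\gamma_kV_k=X_k-\gamma_kY_k,&V_k\in B(Z_k)+\frac12(Z_k-z),\\[2pt]
X_{k+1}+\gamma_kY_{k+1}=Z_k+\gamma_kY_k,&Y_{k+1}\in A(X_{k+1})+\frac12(X_{k+1}-z),\\[2pt]
\gamma_{k+1}^{-2}=\gamma_k^{-2}+\gamma_k^{-1}.
\end{array}
\right.
\end{equation}
The last line gives $\gamma_{k+1}^{-1}-\gamma_k^{-1}\to1/2$, so $k\gamma_k\to2$. The first two lines give
\begin{equation}\label{tele}
X_k-X_{k+1}=\gamma_k(Y_{k+1}+V_k).
\end{equation}
By \cite[Theorem 4.1]{M}, $\|X_k-J_{A+B}(z)\|=O(1/k)$ whenever $z\in E(A,B)$. For $A=\partial f$ and $B=\partial g$ the limit is $\prox_{f+g}(z)$. This point is defined for every $z$ if $\dom f\cap\dom g\neq\emptyset$, so the error can also be measured when $z\notin E(A,B)$.

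\subsection{Sharpness of the hypothesis $z\in E(A,B)$}

We begin with bounds that do not require a solution of (\ref{Sum}). They come from the identity behind \cite[Proposition 3.1]{DY} and \cite[Proposition 4.1]{M}, applied at the origin.

\begin{proposition}\label{Apriori}
Let $f,g\in\Gamma_0(H)$ satisfy {\rm (\ref{coer})}, let $A=\partial f$ and $B=\partial g$, and let $z\in H$. Then $\{X_k\}$ and $\{Z_k\}$ are bounded, $\|Y_k\|+\|V_k\|=O(k)$, and
\begin{equation}\label{gap}
\sup_{K\ge1}\sum_{k=K}^{2K-1}\|Z_k-X_k\|^2<\infty.
\end{equation}
\end{proposition}
\begin{proof}
The first line of (\ref{Alg}) gives
\[
\|X_k\|^2-\|X_k-Z_k\|^2=\|Z_k\|^2+2\gamma_k\pair{Z_k}{Y_k+V_k}.
\]
Taking squared norms in the second line and substituting, we get
\begin{multline*}
\|X_{k+1}\|^2+\gamma_k^2\|Y_{k+1}\|^2+\|Z_k-X_k\|^2\\
=\|X_k\|^2+\gamma_k^2\|Y_k\|^2-2\gamma_k\big(\pair{X_{k+1}}{Y_{k+1}}+\pair{Z_k}{V_k}\big).
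\end{multline*}
If $a$ is a subgradient of $f$ or $g$ at $x$, then $\pair{x}{a}\ge\frac12\|x\|^2-1$ by (\ref{coer}). Hence, with $C_0=1+\|z\|^2/8$,
\[
\pair{X_{k+1}}{Y_{k+1}}\ge\tfrac12\|X_{k+1}\|^2-C_0,\qquad\pair{Z_k}{V_k}\ge-C_0.
\]
So $W_k:=\gamma_k^{-2}\|X_k\|^2+\|Y_k\|^2$ satisfies
\[
W_{k+1}+\gamma_k^{-2}\|Z_k-X_k\|^2\le W_k+4C_0\gamma_k^{-1}.
\]
Summation gives $W_k=O(k^2)$ and $\sum_{i\le k}i^2\|Z_i-X_i\|^2=O(k^2)$. These estimates and $V_k=(X_k-Z_k)/\gamma_k-Y_k$ yield all the assertions.
\end{proof}

Let $\{\varepsilon_k\}$ be a nonincreasing sequence of positive numbers with limit $0$. Put $\kappa_0=1$, and choose integers $K_j\ge j$ and numbers $\kappa_j$ recursively so that
\begin{equation}\label{par}
\kappa_{j-1}\big(\varepsilon_{K_j}+K_j^{-1/2}\big)\le\delta_j/j,\qquad\kappa_j=jK_j^2/\delta_j.
\end{equation}
Then $\{\kappa_j\}$ is increasing, $\delta_j\kappa_j\ge1$ and $\kappa_{j-1}\ge j$. The next proposition shows that, for $z\notin E$, subgradients of norm at most $K_j^2$ cannot nearly solve (\ref{Sum}) close to $\prox_{f+g}(z)$.

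\begin{proposition}\label{Drift}
Let $\dim H\ge2$, and let $f$ and $g$ be given by {\rm (\ref{fa})} or {\rm (\ref{fb})}, with $\{\kappa_j\}$ as in {\rm (\ref{par})}. Let $z\notin E$ and $\bar x=\prox_{f+g}(z)$. Then there are $c>0$ and infinitely many $j$ with the following property. If $a\in\partial f(x)$, $b\in\partial g(x')$ and $\|a\|,\|b\|\le K_j^2$, then
\begin{equation}\label{drift}
\pair{e_0}{\tfrac12(x+x')+a+b-z}\le-c\delta_j+6\kappa_{j-1}\big(\|x-\bar x\|+\|x'-\bar x\|\big).
\end{equation}
\end{proposition}
\begin{proof}
Put $\sigma=\|x-\bar x\|+\|x'-\bar x\|$ and $\partial_0\psi_i=\pair{e_0}{\nabla\psi_i}$. In both constructions $\pair{e_0}{z}=3\pair{e_0}{\bar x}$. By (\ref{a1}) or (\ref{b1}), the left side of (\ref{drift}) equals
\begin{equation}\label{split}
\tfrac32\pair{e_0}{x+x'-2\bar x}-\sum_i\delta_i\rho_i,
\end{equation}
where
\begin{align*}
\rho_i&=2\min\{\psi_i(s),\kappa_it\}\,\partial_0\psi_i(s)&&\mbox{for (\ref{fa}), with }x=s+te,\\
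\rho_i&=\sin\tau_i(x)\,\partial_0\psi_i(x)-\sin\tau_i(x')\,\partial_0\psi_i(x')&&\mbox{for (\ref{fb})}.
\end{align*}
In the first case $0\le t\le\sigma$, and in the second $\sin\tau_i\,\partial_0\psi_i$ is $2i\kappa_i$-Lipschitz. So in both cases
\begin{equation}\label{rho}
|\rho_i|\le2i,\qquad|\rho_i|\le2i\kappa_i\sigma.
\end{equation}

Since $z\notin E$, the point $\bar x$ lies outside the set used to define $\{\psi_j\}$. Thus there are $c_0>0$ and infinitely many $j$ with $\psi_j(\bar x)\ge1/2$ and $\partial_0\psi_j(\bar x)=c_0$. We consider only these $j$, and we claim that there is $c_1\in(0,1]$ such that, for large $j$,
\begin{equation}\label{rhoj}
\sigma\le\delta_j\quad\Longrightarrow\quad\rho_j\ge c_1.
\end{equation}
Below, $o(1)$ denotes a quantity that tends to $0$ as $j\to\infty$, uniformly in the admissible $x,x',a,b$. If $\sigma\le\delta_j$, then at the points occurring in $\rho_j$ we have $\psi_j\ge1/2-o(1)$ and $\partial_0\psi_j=c_0+o(1)$, because $j\delta_j\to0$.

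For (\ref{fa}), inequality (\ref{a2}) and $\delta_j\kappa_j=jK_j^2$ give $(\psi_j(s)-\kappa_jt)_+\le1/j$. Hence $\min\{\psi_j(s),\kappa_jt\}\ge1/2-o(1)$, and $\rho_j\ge c_0-o(1)$.

For (\ref{fb}), formula (\ref{b1}) gives $|\alpha_j^-(x)|\le K_j^2+\|\bar x\|+2$, and so
\[
2\tau_j(x)=\psi_j(x)\cos\tau_j(x)+o(1).
\]
For large $j$ this implies first $|\tau_j(x)|\le1$, then $\cos\tau_j(x)\ge1/2$, and then $\tau_j(x)\ge1/10$. In the same way $-1\le\tau_j(x')\le-1/10$. Hence $\rho_j\ge2c_0\sin(1/10)-o(1)$. This proves (\ref{rhoj}).

If $\sigma>\delta_j$, then $-\delta_j\rho_j\le2j\delta_j$ by (\ref{rho}). Together with (\ref{rhoj}), this gives
\[
-\delta_j\rho_j\le-c_1\delta_j+3j\sigma
\]
for all values of $\sigma$. By (\ref{rho}) and (\ref{delta}), the terms of (\ref{split}) with $i<j$ contribute at most $\kappa_{j-1}\sigma$, and those with $i>j$ contribute $o(\delta_j)$. Since $\kappa_{j-1}\ge j$, we obtain (\ref{drift}) with $c=c_1/2$ for large $j$.
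\end{proof}

\begin{theorem}\label{Main2}
Let $\dim H\ge2$, let $E$ satisfy the conditions of Theorem \ref{Main1}, and let $\{\varepsilon_k\}$ be a sequence of positive numbers with limit $0$. There are $f,g\in\Gamma_0(H)$ with $0\in\dom f\cap\dom g$ and $E(\partial f,\partial g)=E$ such that, for every choice of $\beta$, $r_0$ and $z_0$, the method {\rm (\ref{Alg})} with $A=\partial f$ and $B=\partial g$ satisfies the following:
\begin{itemize}
\item[{\rm (i)}] $\|X_k-\prox_{f+g}(z)\|=O(1/k)$ for every $z\in E$;
\item[{\rm (ii)}] $\limsup_{k\to\infty}\|X_k-\prox_{f+g}(z)\|/\varepsilon_k=\infty$ for every $z\notin E$.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $\varepsilon_k$ by $\sup_{i\ge k}\varepsilon_i$, we may assume that $\{\varepsilon_k\}$ is nonincreasing. Take $f$ and $g$ as in Proposition \ref{Drift}. Then (i) is \cite[Theorem 4.1]{M}.

To prove (ii), let $z\notin E$ and $\bar x=\prox_{f+g}(z)$, and suppose that $\|X_k-\bar x\|\le C\varepsilon_k$ for all $k$. Let $j$ be one of the indices from Proposition \ref{Drift}, and put $K=K_j$. Assume that $j$ is large. For $K\le k<2K$ we then have $1/(2K)\le\gamma_k\le3/K$. Moreover, by Proposition \ref{Apriori}, the subgradients
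\[
Y_{k+1}-\tfrac12(X_{k+1}-z)\in\partial f(X_{k+1}),\qquad V_k-\tfrac12(Z_k-z)\in\partial g(Z_k)
\]
have norm at most $K^2$. So (\ref{drift}) gives
\[
\pair{e_0}{Y_{k+1}+V_k}\le-c\delta_j+6\kappa_{j-1}\big(2C\varepsilon_K+\|Z_k-X_k\|\big).
\]
Multiply by $\gamma_k$ and sum over $K\le k<2K$. Using (\ref{tele}), (\ref{gap}) and the Cauchy--Schwarz inequality, we get
\[
-2C\varepsilon_K\le\pair{e_0}{X_K-X_{2K}}\le-\tfrac{c}{2}\delta_j+C'\kappa_{j-1}\big(\varepsilon_K+K^{-1/2}\big),
\]
where $C'$ does not depend on $j$. By (\ref{par}), it follows that $c/2\le(2C+C')/j$. This is false for large $j$.
\end{proof}

\begin{remark}
Davis and Yin \cite[Theorem 9]{DY2} showed that the Douglas--Rachford method with a fixed step size can be arbitrarily slow on a solvable problem in infinite dimension. Theorem \ref{Main2} concerns the accelerated method, for which solvability excludes this behavior, and it already applies in the plane. For example, take $E=\mathbb{Q}\times\R$ and $\varepsilon_k=1/\log(k+1)$. We obtain two convex functions on $\R^2$ for which the error is $O(1/k)$ if the first coordinate of $z$ is rational, and is not $O(1/\log k)$ if it is irrational.
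\end{remark}

\section{Applications}

\subsection{Sets on which the resolvent fails to exist}

\begin{corollary}\label{Cor1}
\begin{itemize}
\item[{\rm (i)}] If $\dim H<\infty$, then the sets $E(A,B)$ are exactly the $F_\sigma$ sets that are invariant under translation along some line.
\item[{\rm (ii)}] Let $\dim H=\infty$, and let $Q$ be a weakly compact set or the unit sphere. Then there are $f,g\in\Gamma_0(H)$ such that $J_{\partial f+\partial g}(z)$ exists if and only if $z\notin Q$. If $H$ is separable, $Q$ may be any closed set.
\item[{\rm (iii)}] If $E(A,B)$ contains the unit sphere, then it contains a nonempty open subset of the unit ball. In particular, the set on which $J_{A+B}$ fails to exist is never the open unit ball.
\end{itemize}
\end{corollary}
\begin{proof}
(i) is the finite-dimensional case of Theorem \ref{Main1}.

(ii) Fix a diagonal norm. By (\ref{weak}), weakly compact sets are $|\cdot|$-closed. Their complements are therefore open in a metric space, and hence are $|\cdot|$-$F_\sigma$. The complement of the sphere is the union of the complement of the closed unit ball and countably many closed balls. In a separable space, every open set is a countable union of closed balls. In each case $H\setminus Q$ is of type (b).

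(iii) For a set of type (a) this is clear, since every line through a point of the ball meets the sphere. For type (b), write $E(A,B)=\bigcup_nE_n$ with each $E_n$ being $|\cdot|$-closed. By Baire's theorem, some $E_n$ contains a cap $\{w:\|w\|=1,~\|w-w_0\|<\eta\}$ with $\|w_0\|=1$ and $\eta>0$. The set
\[
U=\big\{y:\|y\|<1,~\|y-w_0\|+\sqrt{1-\|y\|^2}<\eta\big\}
\]
is open and nonempty. For $y\in U$, choose $t_j>0$ with $\|y+t_je_j\|=1$. Then $t_j\to\sqrt{1-\|y\|^2}$, so $y+t_je_j\in E_n$ for large $j$. Since $|t_je_j|\to0$, we get $y\in E_n$.
\end{proof}

\subsection{Sums of maximal monotone operators in finite dimension}

A maximal monotone operator is trivially a sum of two, one of them being zero. The next theorem identifies all other sums. Its proof adapts the classical derivation of Kirszbraun's theorem from Helly's theorem, and it uses averages of resolvents, an operation studied in \cite{BMW}. For a pair $q=(x,u)$ we write $\pi(q)=\pair{x}{u}$ and $q^\pm=x\pm u$, so that $4\pi(q)=\|q^+\|^2-\|q^-\|^2$.

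\begin{theorem}\label{Main3}
Let $\dim H<\infty$, and let $M$ be a monotone operator on $H$ that is not maximal. Then $M$ is the sum of two maximal monotone operators if and only if the following hold:
\begin{itemize}
\item[{\rm (1)}] $G(M)$ is an $F_\sigma$ set;
\item[{\rm (2)}] if $q,q'\in G(M)$ and $\pi(q-q')=0$, then $[q,q']\subset G(M)$;
\item[{\rm (3)}] there is a unit vector $e$ with $M(x)+\R e=M(x)$ for all $x\in H$.
\end{itemize}
In this case one summand can be taken to be the normal cone of a hyperplane.
\end{theorem}
\begin{proof}
The empty operator satisfies (1)--(3), and it is the sum of the normal cones of two distinct parallel hyperplanes. So we assume that $G(M)\neq\emptyset$.

Let $M=A+B$. The sets $\Gamma_n$ in the proof of Proposition \ref{Nec} are compact, which gives (1). That proposition also gives (3). A maximal monotone graph has property (2), because $\pi(q-q')=0$ implies
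\[
\pi(q''-(1-\lambda)q-\lambda q')=(1-\lambda)\pi(q''-q)+\lambda\pi(q''-q')
\]
for all $q''$. If $\pi$ vanishes on the difference of two points of $G(A+B)$, then it vanishes on the differences of the corresponding points of $G(A)$ and of $G(B)$. So $M$ satisfies (2).

Conversely, assume (1)--(3). By (3) and monotonicity, $\dom M$ lies in a hyperplane orthogonal to $e$. After a translation, this hyperplane is $H_0=e^\perp$. Put
\[
M_0=G(M)\cap(H_0\times H_0),\qquad F=\{q^+:q\in M_0\}.
\]
Write $M_0$ as the union of an increasing sequence of compact sets $C_n$, $n\ge1$, with $\|q\|^2\le n$ on $C_n$. Let $\nu(q)=\min\{n:q\in C_n\}$.

{\it Step 1.} Fix $\zeta\in H_0\setminus F$ and $\ell\ge1$, and put $m=\dim H$. For $q_1,\dots,q_m\in M_0$ and weights $\lambda_i\ge0$ with sum $1$, let
\[
\Delta=\Big\|\sum_i\lambda_iq_i^+-\zeta\Big\|^2+2\sum_{i,l}\lambda_i\lambda_l\,\pi(q_i-q_l).
\]
All its terms are nonnegative. We show that $\Delta$ is bounded away from $0$ under the constraint $\sum_i\lambda_i\nu(q_i)\le\ell$.

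Otherwise, take a sequence of such data along which $\Delta\to0$ and each $\lambda_i$ has a limit $\lambda_i^*$. If $\lambda_i^*=0$, then $\lambda_i\|q_i\|\le\sqrt{\lambda_i\ell}\to0$. If $\lambda_i^*>0$, then $\nu(q_i)$ is bounded, and we may assume that $q_i\to q_i^*\in M_0$. These limit points satisfy $\pi(q_i^*-q_l^*)=0$. By polarization, $\pi$ vanishes on the span of their differences. By (2) and induction on the number of points, their convex hull lies in $M_0$. Hence $\zeta=(\sum\lambda_i^*q_i^*)^+\in F$, a contradiction.

Consequently there is $t\in(0,1]$ such that, for all points and weights,
\begin{equation}\label{Delta}
\Delta\ge4t\Big(\ell-\sum_i\lambda_i\nu(q_i)\Big).
\end{equation}

{\it Step 2.} For $q\in M_0$ and $w\in H_0$, put
\[
\Phi_q(w)=\|w-q^-\|^2-\|\zeta-q^+\|^2+4t(\ell-\nu(q)).
\]
Given $q_1,\dots,q_m\in M_0$, the minimizer $w$ of $\max_i\Phi_{q_i}$ is a convex combination $\sum_i\lambda_iq_i^-$ in which only active indices have positive weight. The minimum value is therefore
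\[
\sum_i\lambda_i\Phi_{q_i}(w)=-\Delta+4t\Big(\ell-\sum_i\lambda_i\nu(q_i)\Big)\le0,
\]
by (\ref{Delta}). Since $m=\dim H_0+1$, Helly's theorem gives a point $w$ common to all the compact convex sets $\{\Phi_q\le0\}$. The pair $\bar q=(\bar s,\bar u)$ with $\bar q^+=\zeta$ and $\bar q^-=w$ then satisfies
\begin{equation}\label{ext}
\pi(q-\bar q)+t(\nu(q)-\ell)\ge0\qquad(q\in M_0).
\end{equation}

{\it Step 3.} Define a monotone operator $A_0$ by
\[
G(A_0)=\{(s,u-\theta e):(s,u)\in M_0,~\theta\ge\nu(s,u)\}.
\]
Let $\mathcal{J}$ be the set of resolvents of the maximal monotone extensions of $A_0$. Letting $\theta\to\infty$ in the monotonicity inequality shows that each extension has its domain in $\{x:\pair{x}{e}\ge0\}$. Thus $\pair{Jy}{e}\ge0$ for all $J\in\mathcal{J}$ and $y\in H$.

By (\ref{ext}), the pair $(\bar s+te,\bar u-\ell e)$ is monotonically related to $G(A_0)$. So some $J\in\mathcal{J}$ satisfies $J(\zeta+(t-\ell)e)=\bar s+te$. Since $J$ is monotone,
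\[
\pair{J(\zeta+\xi e)}{e}\ge t>0\qquad(\xi\ge1-\ell).
\]
As $\zeta$ and $\ell$ were arbitrary, the open sets $\{y:\pair{Jy}{e}>0\}$, $J\in\mathcal{J}$, cover $(H_0\setminus F)+\R e$. Countably many of them suffice, say those given by $J_1,J_2,\dots$.

The mappings $J_i$ are nonexpansive and agree on $\ran(I+A_0)$. So $J=\sum_{i\ge1}2^{-i}J_i$ is well defined and firmly nonexpansive. It is the resolvent of a maximal monotone extension $A$ of $A_0$, and $\pair{Jy}{e}>0$ for all $y\in(H_0\setminus F)+\R e$.

Clearly $G(M)\subset G(A+N_{H_0})$. Conversely, let $s,u\in H_0$ and $u+\xi e\in A(s)$. Then $J(s+u+\xi e)=s$ is orthogonal to $e$, so $s+u\in F$. Take $(s',u')\in M_0$ with $s'+u'=s+u$. The monotonicity of $A$ gives
\[
0\le\pair{s-s'}{u-u'}=-\|s-s'\|^2,
\]
so $(s,u)\in M_0$. Hence $M=A+N_{H_0}$.
\end{proof}

\begin{corollary}
In finite dimension, every finite sum of maximal monotone operators is a sum of two maximal monotone operators.
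\end{corollary}
\begin{proof}
By induction it suffices to consider $M=A+B+C$, and we may assume that neither $M$ nor $A+B$ is maximal. Then $A+B$ satisfies (3), and hence so does $M$. The arguments for (1) and (2) apply to any finite number of summands.
\end{proof}

\section{Conclusion}

We have determined the sets on which the resolvent of a sum of two maximal monotone operators can exist. In dimension at least two, each of them is also, for a suitable pair of convex functions, exactly the set on which the estimate $O(1/k)$ of \cite{M} holds. In finite dimension we have characterized the sums themselves.

Two questions remain. The first is to extend Theorem \ref{Main3} to infinite dimension, where different conditions are needed. For example, let $c_{00}\subset\ell^2$ be the space of finitely supported sequences. The operator with graph $\{0\}\times c_{00}$ satisfies (1)--(3). It is not a sum $A+B$, because $A(0)$ and $B(0)$ would be closed convex subsets of translates of $c_{00}$, and such sets are finite-dimensional by Baire's theorem. The second question is to describe the sets $E(N_C,N_D)$ that arise from best approximation problems.

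\end{document}
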